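# Mallows models for arbitrary partial rankings: sampling and likelihood at every dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Mallows voter who reveals only a partial order of $n$ items, and two problems about that order: computing its probability and sampling its linear extensions. Both are easy for top-$k$ rankings. For general partial orders, even approximating the probability is NP-hard. We show that the partial orders that the model itself produces are nevertheless tractable. For every elicitation protocol that treats the items symmetrically, adaptive or not, and at every dispersion $\theta$, both problems can be solved with mean error $\delta$ in time $\exp(\mathrm{polylog}(n/\delta))$. When $\theta=O(1/n)$, the time is polynomial and no symmetry is needed. As a consequence, the experts and non-experts of a known concentric mixture can be separated at the Bayes error rate from ballots of any shape. The proof compares the Mallows model locally with a log-concave random utility model, and shows that this model, conditioned on the ballot, carries little information between distant parts of the ranking.

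## 1 INTRODUCTION

Voters rarely rank all the items. They name their favorites, rank the items they know, or answer pairwise questions. In each case the ballot is a partial order.

The Mallows model (MM) gives a complete ranking a probability that decays exponentially, at rate $\theta$, in its Kendall distance to a consensus $\sigma_0$. To use it on a ballot, one must sum over, or sample from, the complete rankings that extend the ballot. Collas and Irurozki (2020) do both in quasi-linear time for top-$k$ rankings, and go on to separate expert from non-expert voters. Their formulas rely on the ballot fixing a prefix of the ranking. This paper treats ballots of any shape.

**Real world motivation.** A survey asks each voter a sequence of comparisons, each chosen in light of the earlier answers, until the voter stops. Some voters are experts (large $\theta$) and others are not. Deciding which is which requires the probability of each ballot. Predicting the unanswered comparisons requires sampling the voter's complete ranking.

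**Our contributions.**

- We bound the MM, outside an event of small probability, by a multiple of a model with independent logistic utilities (Lemma 1). This solves both problems in polynomial time for every protocol when $\theta=O(1/n)$ (Theorem 3).
- Our main result solves both problems in quasi-polynomial time at every dispersion (Theorem 8). It holds for every consensus if the protocol is symmetric in the items, and for every protocol if the consensus is uniformly random.
- We deduce a nearly Bayes-optimal separation of the components of any known Mallows mixture (Corollary 9).

**Related work.** Exact inference is efficient for rankings with ties (Lebanon and Mao, 2008). For general partial orders it is #P-hard, already at $\theta=0$ (Brightwell and Winkler, 1991), although approximate sampling is efficient there (Bubley and Dyer, 1999). The closest earlier work is by Lu and Boutilier (2014), who posed the general problem and introduced the approximate sampler AMP. That sampler, the Markov chains of Vitelli et al. (2018) and the importance samplers of Ping et al. (2020) have no general guarantee of both accuracy and running time. The exact algorithm of Kenig et al. (2018) is exponential in a width parameter.

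Recent results on biased adjacent transpositions cover chains without hard constraints (Greaves and Zhu, 2026), or fixed $\theta$ and ballots that never contradict $\sigma_0$ (Gheissari et al., 2025). The localization method of Braverman and Mossel (2009) handles typical ballots in time $\exp(O(\theta^{-1}\log n))$ for $\theta\le1$. This is $\exp(\tilde O(\sqrt n))$ at $\theta=n^{-1/2}$ and exponential at $\theta=1/n$. We know of no better earlier bound in this range.

The logistic profile that we use is the limit shape found by Starr (2009). The MM is not exactly a ranking of independent variables (Turvey, 2026), so we need a likelihood ratio bound. Our algorithm uses pools of candidate states as in Neal (2003), analyzed by truncation as in Chatterjee and Diaconis (2018). The key estimate, Lemma 5, combines monotone boundary conditions, Stein's integration by parts and a Caccioppoli-type iteration, each of which is standard elsewhere.

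Section 2 gives the background. Section 3 treats noisy voters, Section 4 treats all dispersions, and Section 5 concludes. Proofs are in the supplementary material.

## 2 PRELIMINARIES

A ranking $\sigma$ gives item $v$ the rank $\sigma(v)\in[n]$, and $A_t=\{v:\sigma(v)\le t\}$ is its top-$t$ set. Let $d$ be the Kendall distance and $q=e^{-\theta}$. The model $M(\sigma_0,\theta)$ is $p(\sigma)=q^{d(\sigma,\sigma_0)}/\psi_n$. We use three standard properties.

- **(M1)** The ranking can be drawn from the top, choosing the $i$-th best remaining item with probability proportional to $q^{i-1}$ (Fligner and Verducci, 1986).
- **(M2)** Given the ranking outside an interval of positions, the order inside it is Mallows with the induced consensus.
- **(M3)** $\Pr(|\sigma(v)-\sigma_0(v)|\ge i)\le 2q^i/(1-q)$ (Braverman and Mossel, 2009, Lemma 17).

**Ballots.** A *ballot* $B$ is a partial order, where $u\prec v$ means that $u$ is ranked ahead of $v$. Let $\mathcal L(B)$ be its set of linear extensions, $p(B)$ the probability of that set, and $p(\cdot\mid B)$ the conditional law. An *ideal* is a set containing all predecessors of its members.

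A *protocol* is a family of weights $c(B)\ge0$ such that $\sum_{B:\,\sigma\in\mathcal L(B)}c(B)=1$ for all $\sigma$. A voter with ranking $\sigma$ returns $B$ with probability $c(B)\mathbf 1\{\sigma\in\mathcal L(B)\}$. This is coarsening at random (Heitjan and Rubin, 1991). Every randomized adaptive sequence of comparisons is a protocol, because for each random seed the leaves of its decision tree partition the rankings into sets $\mathcal L(B)$.

A protocol is *neutral* if $c$ is invariant under renaming the items. Examples are top-$k$ lists, rankings of random subsets, independently revealed pairs, and any adaptive procedure that begins by shuffling the items.

An algorithm *solves inference with error $\delta$* if, given $(B,\sigma_0,\theta,\delta)$, it returns a number $\hat p$ and a ranking $\hat\sigma$ with
$$\mathbb E\left|\frac{\hat p}{p(B)}-1\right|\le\delta,\qquad \mathbb E\,\mathrm{TV}\big(\mathrm{law}(\hat\sigma\mid\text{input}),\,p(\cdot\mid B)\big)\le\delta .$$
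Here $B$ is the ballot of a voter drawn from $M(\sigma_0,\theta)$. The algorithm is not told the protocol.

**Why an average is needed.** Computing $D=\min_{\sigma\in\mathcal L(B)}d(\sigma,\sigma_0)$ is NP-hard (Brandenburg et al., 2013). Replace each item by a chain of $R$ copies, consecutive in $\sigma_0$. Averaging over choices of one copy per item shows that the minimum becomes $R^2D$, and there are at most $n^{nR}$ extensions. A factor-2 estimate of the new ballot's probability therefore determines $D$ once $\theta R\ge 10n\log n$. So worst-case approximation is NP-hard for $\theta\ge n^{-1+\epsilon}$.

**Tools.** We count real arithmetic operations and use the following results.

- **(T1)** Let a polytope in $\mathbb R^n$ contain a ball of radius $1/R$ and lie in one of radius $R$. Let $\Phi$ be concave, $R$-Lipschitz and computable. One can sample the density proportional to $e^\Phi$ on the polytope within total variation $\xi$, and estimate $\int e^\Phi$ within $1\pm\epsilon$ with probability $1-\xi$, in time $\mathrm{poly}(n,R,1/\epsilon,\log(1/\xi))$ (Lovász and Vempala, 2006).
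- **(T2)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(T3)** On a finite product of totally ordered measure spaces, nonnegative functions with $f_1(x)f_2(x')\le f_3(x\vee x')f_4(x\wedge x')$ satisfy $\int f_1\int f_2\le\int f_3\int f_4$. If $f_3=f_1$ and $f_4=f_2$ are probability densities, then $f_1$ stochastically dominates $f_2$ (Karlin and Rinott, 1980).

Throughout, $n\ge2$, $\delta\le1/2$ and $L=\lceil C_0\log(n/\delta)\rceil$, where $C_0$ is a large absolute constant chosen last. Other constants are absolute and independent of $C_0$. A quantity is *negligible* if it is at most $(nL)^{O(1)}e^{-L}$. We write
$$f(u)=\frac{e^u}{(1+e^u)^2},\qquad \varphi(u)=-\frac{f'(u)}{f(u)}=\tanh\frac u2,\qquad\text{so that}\quad \varphi^2+2\varphi'=1 .$$

## 3 PARTIAL RANKING STATISTICS FOR NOISY VOTERS

We first run (M1) in continuous time. Number $m$ items in consensus order, and let $r_i(t)$ count the items $j<i$ not yet chosen at time $t$. Item $i$ is chosen at rate $\frac{1-q}{\theta}q^{r_i(t)}$, at a time $X_i$. We call this the *race*. By (M1), the order of the $X_i$ is Mallows.

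For $\lambda_i\ge0$, let $Q_\lambda$ make the $X_i\ge0$ independent with hazard rates $1/(1+\lambda_ie^{-t})$. Then $X_i$ is logistic with location $\log\lambda_i$, conditioned to be positive, or exponential if $\lambda_i=0$.

**Lemma 1.** *There is a constant $C_1$ with the following property. Suppose that $L\le m$, that $C_1\theta\sqrt{mL}\le\eta\le1/16$, and that $|\log(1+\lambda_i)-\theta(i-1)|\le\eta/2$ for all $i$. Outside an event of probability at most $3m^2e^{-L}$, the race satisfies*
$$|\theta r_i(t)-\log(1+\lambda_ie^{-t})|\le\eta\quad\text{for all }i,t,\tag{1}$$
*and its density is at most $\exp(O(m\eta^2)+L)$ times that of $Q_\lambda$.*

A ballot imposes linear constraints $x_u<x_v$. So $Q_\lambda$ conditioned on any ballot is log-concave and can be sampled. The next lemma corrects such proposals. Here we need only the case $r=1$.

**Lemma 2.** *Let $\pi$ be a law of discrete variables $(H,Y_1,\dots,Y_r)$ under which the $Y_j$ are independent given $H$. Let $\nu_j$ be laws such that $\pi(Y_j\mid H)\le e^K\nu_j(Y_j)$ for all $j$, with $\pi$-probability $1-\epsilon$. Draw $N$ independent candidates from each $\nu_j$. Let $\hat\pi$ give each of the $N^r$ tuples $y$ of candidates the mass $\pi(y)/\prod_j(N\nu_j(y_j))$, and let $|\hat\pi|$ be its total mass. Then $\mathbb E\hat\pi\le\pi$ and*
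$$\mathbb E\big||\hat\pi|-1\big|\le2\epsilon+\big((1+e^K/N)^r-1\big)^{1/2}.$$
*The same bound holds for the total variation distance between $\pi$ and the law of a draw from $\hat\pi/|\hat\pi|$.*

**Theorem 3.** *For every protocol, every $\sigma_0$ and every $\theta\ge0$, inference can be solved with error $\delta$ in time $(n/\delta)^{O(1+n^2\theta^2)}$. Moreover, $\mathbb E\hat p\le(1+\delta)p(B)$ on every input.*

## 4 PARTIAL RANKING STATISTICS AT EVERY DISPERSION

Theorem 3 handles blocks of $\mathrm{polylog}(n)/\theta$ consecutive positions. To join the blocks we must guess the top sets at their ends. The difficulty is that a ballot can create long-range dependence between these sets.

In Sections 4.1 and 4.2, the protocol is arbitrary, $\sigma_0$ is uniformly random, and
$$L^5/n<\theta<L^{-10}.\tag{2}$$
Since $d$ is symmetric, $\sigma_0$ has law $M(\sigma,\theta)$ given $(\sigma,B)$. Put $s=3L$ and $\eta=L^4\sqrt\theta\le1/L$.

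### 4.1 A log-concave surrogate

Let $\gamma_1<\dots<\gamma_n$ be sorted uniform points of $[0,\theta n]$, independent of everything else, with $\gamma_0=0$ and $\gamma_{n+1}=\theta n$. Item $v$ receives the *label* $y_v=\gamma_{\sigma_0(v)}$ and the *box* $(y_v-s,y_v+s)$, whose ends are *walls*.

Call $\gamma$ *regular* if the walls are at least $e^{-L}$ apart and
$$|\gamma_j-\gamma_i-\theta(j-i)|\le\eta/10\quad\text{whenever}\quad0\le j-i\le L^5/\theta .$$
By Bernstein's inequality and a union bound, this fails with negligible probability.

Given $\sigma$, $B$ and the other labels, $y_v$ has density proportional to $e^{-U_v}$ on $[0,\theta n]$, where
$$U_v(y)=\theta\,\#\{u:\sigma(u)>\sigma(v),\,y_u<y\}+\theta\,\#\{u:\sigma(u)<\sigma(v),\,y_u>y\}.\tag{3}$$
This is the only use of the randomness of $\sigma_0$.

The *surrogate* $\nu$ has density proportional to $\prod_vf(x_v-y_v)$ on the set where each $x_v$ is in its box and $x_u<x_v$ whenever $u\prec v$. It is *defined* if this set is nonempty.

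An ideal $M$ is *admissible at $a$* if $\{v:y_v\le a-s\}\subseteq M\subseteq\{v:y_v<a+s\}$. Admissible ideals are closed under union and intersection. Suppose that $b-a\ge2s$ and that $M,M'$ are admissible at $a,b$. Let
$$Z_{a,b}(M,M')=\int\prod_{v\in M'\setminus M}f(x_v-y_v)\,dx,$$
where the coordinates lie in $(a,b)$, lie in their boxes and respect $B$.

If $\nu$ is defined, this integral is positive. Indeed, open intervals $(l_v,l'_v)$ admit an order-respecting choice of points exactly when $l_u<l'_v$ for all $u\preceq v$. The normalized measure $\nu_{a,b}^{M,M'}$ is the conditional law under $\nu$ given $\{v:x_v<a\}=M$ and $\{v:x_v<b\}=M'$. The matrices $Z$ multiply over adjacent intervals.

**Lemma 4.** *Let $k_1<k_2$ and $a<b$ be functions of $\gamma$. For regular $\gamma$, suppose that $\theta(k_2-k_1)\le L^5$, $b-a\ge2s$ and $[a-10L,b+10L]\subseteq[\gamma_{k_1},\gamma_{k_2}]$. There are variables $X_v\in[-\infty,\infty]$, nondecreasing in $\sigma(v)$, and an event $E$ with negligible complement, such that the following hold with $M=\{v:X_v<a\}$ and $M'=\{v:X_v<b\}$.*

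1. *On $E$, $\gamma$ is regular, $|y_v-\gamma_{\sigma(v)}|\le2L+1$ for all $v$, $\nu$ is defined, and $M,M'$ are admissible.*
2. *On $E$, every $v\in M'\setminus M$ has $X_v=\gamma_{\sigma(v)}+O(\eta)$, and $U_v(y)=-\log f(y-X_v)+O(\eta)$ for $|y-X_v|\le s+1$.*
3. *Given $(B,\sigma_0,\gamma,A_{k_1},A_{k_2},M,M')$, the law of $(X_v)_{v\in M'\setminus M}$, restricted to $E$, is at most $\exp(L^{14})\,\nu_{a,b}^{M,M'}$.*

### 4.2 Bounding the influence of the boundary

A *slab* is an interval $[a,b]=[4L^3i,\,4L^3(i+1)]$, with $i$ an integer, that lies in $[L^2,\theta n-L^2]$. Let $x_0$ be its midpoint. Let $\nu^+$ be the slab measure with the smallest admissible $M,M'$, and $\nu^-$ the one with the largest.

Let $h(\tau)$ be the expected number of items to the left of $\tau$, counting those in $M$, under $\nu^-$ minus the same under $\nu^+$. It measures how many items the boundary can push across $\tau$. The slab is *bad* if $\nu$ is defined and $\int_{x_0-1}^{x_0+1}h>L^{17}$.

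**Lemma 5.** *The probability that some $L$ consecutive slabs are all bad is negligible.*

An item damps a push from the boundary only when it is near its label, because $\log f$ is almost linear elsewhere. The proof uses (3) to show that the push cannot travel mainly through items far from their labels.

**Lemma 6.** *If $\nu$ is defined and a slab $[a,b]$ is not bad, then $Z_{a,b}$ is entrywise within a factor $\exp(6L^{18})$ of a matrix of rank one.*

Put $m=\lceil5L^4/\theta\rceil$, and let $\nu_t$ be the law under $\nu$ of the set of $t$ items with the smallest coordinates.

**Lemma 7.** *Let $m\le t\le n-m$. Except with negligible probability, the voter's ranking satisfies*
$$p(A_t\mid B,A_{t-m},A_{t+m})\le\exp(L^{19})\,\nu_t(A_t).$$

### 4.3 Sampling linear extensions

Let $r=\lfloor n/2m\rfloor$ and $t_j=(2j-1)m$ for $1\le j\le r$, with $t_0=0$ and $t_{r+1}=n$. For ideals $A\subset A'$ and $W=A'\setminus A$, set
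$$T(A,A')=q^{\#\{(u,v):\,u\in W,\ v\notin A',\ \sigma_0(v)<\sigma_0(u)\}}\;\psi_{|W|}\;p_W(B|_W),$$
where $p_W$ is the MM on $W$. Set $T=0$ for other pairs. The extensions of $B$ with prescribed top sets have total probability $\psi_n^{-1}\prod_{j=0}^rT(A_{t_j},A_{t_{j+1}})$.

> **Algorithm 1** (for $\theta$ satisfying (2))
>
> 1. Draw $\gamma$. If it is not regular or $\nu$ is undefined, return $0$ and any ranking.
> 2. For $1\le j\le r$, let layer $j$ consist of $N=\lceil\exp(L^{20})\rceil$ independent draws from $\nu_{t_j}$. Give a draw $A$ the weight $1/(N\nu_{t_j}(A))$. Layers $0$ and $r+1$ are $\{\emptyset\}$ and $\{[n]\}$, with weight $1$.
> 3. Weight each edge between consecutive layers by an independent estimate of $T$, using Theorem 3 with error $e^{-L}$.
> 4. Compute the total weight of all paths by dynamic programming, and divide by $\psi_n$ to obtain $\hat p$.
> 5. Draw a path proportionally to its weight, and order each of its blocks by a fresh call to Theorem 3.

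**Theorem 8.** *Suppose that the protocol is neutral and $\sigma_0$ is arbitrary, or that the protocol is arbitrary and $\sigma_0$ is uniformly random. For every $\theta\ge0$, inference can be solved with error $\delta$ in time $\exp(O(\log^{20}(n/\delta)))$.*

The renamed copies of any single partial order, equally weighted, form a neutral protocol. The theorem therefore places no restriction on the shape of the ballot.

### 4.4 Separation of the sub-populations

**Corollary 9.** *Consider a known mixture of $k$ Mallows models, concentric or not, observed through a neutral protocol. In time $k\exp(O(\log^{20}(n/\delta)))$, one can assign a voter to a component with error probability at most the Bayes error plus $2\delta$.*

## 5 CONCLUSIONS

Approximate Mallows inference is NP-hard on worst-case partial orders. On the ballots that a neutral protocol collects from the model, it is quasi-polynomial at every dispersion. The result is theoretical: the exponent is large and unoptimized, the parameters are assumed known, and we report no experiments. We leave open whether polynomial time is possible at every dispersion, and whether protocols tailored to $\sigma_0$ are tractable in the range (2).

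# Supplementary Material

## A Preliminaries for the proofs

Let $P,Q$ be probability measures with $P(\cdot\cap E)\le e^KQ$, and let $Y$ be a discrete statistic. Write $P(Y)$ and $Q(Y)$ for the probabilities of its observed value. Summing over the values of $Y$ gives two facts.

- **(A1)** The event $Q(Y)>e^LP(Y)$ has $P$-probability at most $e^{-L}$. After removing it from $E$, we have $P(\cdot\cap E\mid Y)\le e^{K+L}Q(\cdot\mid Y)$.
- **(A2)** $P\big(E\cap\{P(Y)>e^{K+L}Q(Y)\}\big)\le e^{-L}$.

We analyze the algorithms as if (T1) were exact. To justify this, run it with relative error $e^{-L}$ and total failure probability below $e^{-L}\min_\sigma p(\sigma)$, and cap $\hat p$ at $1$. All mean errors then change negligibly, as does the bound on $\mathbb E\hat p/p(B)$. We use (T1) only when $\theta\le1$, so $\log(1/\xi)$ is polynomial in $n$ and $L$.

## B Proof of Lemma 1

The process $r_i$ is a pure death chain started at $i-1$, with increasing rate function $g(r)=(1-q^r)/\theta$. Write
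$$r_i(t)=i-1-\int_0^tg(r_i)-\zeta(t).$$
The integrated rates between consecutive deaths are independent standard exponentials. By Bernstein's inequality for their partial sums, $\sup|\zeta|=O(\sqrt{mL})$ except with probability $2me^{-L}$.

The function $\bar r(t)=\theta^{-1}\log(1+\lambda_ie^{-t})$ solves $\bar r'=-g(\bar r)$. The continuous function $e=r_i-\bar r+\zeta$ has derivative $g(\bar r)-g(r_i)$, whose sign is opposite to that of $e-\zeta$. Hence $|e|\le\max(|e(0)|,\sup|\zeta|)$, and
$$\theta|r_i-\bar r|\le\eta/2+2\theta\sup|\zeta|\le\eta .$$
A union bound over $i$ proves (1).

Condition (1) for index $i$ depends only on $X_1,\dots,X_{i-1}$. When it holds, the conditional hazard of $X_i$ is within a factor $e^{\pm2\eta}$ of its hazard under $Q_\lambda$. The conditional likelihood ratio $\ell_i$ then satisfies $|\log\ell_i|\le3\eta(1+\Gamma)$, where $\Gamma$ is the integrated $Q_\lambda$-hazard at $X_i$. Under $Q_\lambda$, $\Gamma$ is standard exponential. So the conditional mean of $\ell_i$ under the race is
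$$1+\mathbb E_{Q_\lambda}(\ell_i-1)^2\le1+9\eta^2\,\mathbb E\big[(1+\Gamma)^2e^{6\eta(1+\Gamma)}\big]=1+O(\eta^2).$$
By iterated conditioning, $\mathbb E[\mathbf 1_{(1)}\prod_i\ell_i]\le e^{O(m\eta^2)}$. Markov's inequality completes the proof. ∎

## C Proof of Lemma 2

The inequality $\mathbb E\hat\pi\le\pi$ is immediate. Let $\pi_g$ be the law of $Y$ restricted to the event in the hypothesis, and define $\hat\pi_g$ from it in the same way. By conditional independence, the marginal of $\pi_g$ on any $J\subseteq[r]$ satisfies
$$\pi_g(y_J)\le e^{K|J|}\prod_{j\in J}\nu_j(y_j).$$
We have $\mathbb E|\hat\pi_g|=1-\epsilon$. Group pairs of candidate tuples by the set $J$ of layers where their indices agree. This gives
$$\mathbb E|\hat\pi_g|^2\le\sum_JN^{-|J|}\sum_{y_J}\frac{\pi_g(y_J)^2}{\prod_{j\in J}\nu_j(y_j)}\le(1-\epsilon)^2+(1+e^K/N)^r-1 .$$
Also $\hat\pi\ge\hat\pi_g$, and their difference has expected mass at most $\epsilon$. The first bound follows.

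The law of the draw differs from $\mathbb E\hat\pi$ by at most $\mathbb E\big||\hat\pi|-1\big|$ in $\ell_1$. So does $\pi$, because $\mathbb E\hat\pi\le\pi$. This gives the second bound. ∎

## D Proof of Theorem 3

Put $\eta=C_1\theta\sqrt{nL}$. If $L>n$ or $\eta>1/16$, exact dynamic programming over all $2^n$ top sets is within the time bound.

Otherwise apply Lemma 1 with $\lambda_i=e^{\theta(i-1)}-1$. (At $\theta=0$, the order under $Q_\lambda$ is exactly uniform.) Under both laws, draw $B$ from the order of $X$ using the protocol. This preserves the domination. Apply (A1) to $B$, and then (A2) to $\sigma$ conditionally on $B$. Except with negligible probability,
$$p(\sigma\mid B)\le e^KQ_\lambda(\sigma\mid B),\qquad K=O((1+n^2\theta^2)L).$$

Draw $\lceil e^{K+2L}\rceil$ rankings from $Q_\lambda(\cdot\mid B)$, with weights $p(\sigma)/Q_\lambda(\sigma\mid B)$. Return the mean weight and a ranking chosen proportionally to its weight. Lemma 2 with $r=1$, averaged over $B$, shows that both errors are negligible. It also gives $\mathbb E\hat p\le p(B)$ for every $B$.

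The samples and the integrals $Q_\lambda(\sigma)$ and $Q_\lambda(B)$ come from (T1). The coordinates can be truncated at $\mathrm{poly}(n,L)$, because their tails are exponential and each ranking has probability at least $e^{-\mathrm{poly}(n)}$. ∎

## E Proof of Lemma 4

Condition on $\sigma_0$, on a regular $\gamma$, and on the ranking outside positions $(k_1,k_2]$. By (M2), the order of $W=A_{k_2}\setminus A_{k_1}$ can be generated by a race started at time $\gamma_{k_1}$. Let $X_v$ be its times. Set $X_v=-\infty$ for earlier items and $X_v=+\infty$ for later ones.

Put $w=\lceil2L/\theta\rceil$. Take $\lambda_i=e^{\theta(i-1)}-1$ for $i\le w$, and $\lambda_i=\exp(\gamma_{k_1+i}-\gamma_{k_1})$ for $i>w$. By regularity, Lemma 1 applies, with $|W|\eta^2\le L^{13}$. Let $E$ be the event that $\gamma$ is regular, that the conclusions of Lemma 1 hold, and that $|\sigma(v)-\sigma_0(v)|\le w$ for all $v$. By (M3), its complement is negligible.

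On $E$, regularity gives $|y_v-\gamma_{\sigma(v)}|\le2L+1$. The point $x_v=\gamma_{\sigma(v)}$ then shows that $\nu$ is defined. Call $j$ *central* if $k_1+w<j\le k_2-w$. On $E$, an item with central consensus rank $j$ is the $(j-k_1)$-th best item of $W$. Its location under the shifted $Q_\lambda$ is therefore its label.

Apply (1) to the last item of $W$. At any time $x\in[\gamma_{k_1},\gamma_{k_2}-L]$, the number of unchosen items is $(\gamma_{k_2}-x+O(\eta))/\theta$. Thus $X_v=\gamma_{\sigma(v)}+O(\eta)$ on $M'\setminus M$, and these items have central consensus ranks. Also $M$ and $M'$ are top sets of $\sigma$ with $\gamma_{|M|}=a+O(\eta)$ and $\gamma_{|M'|}=b+O(\eta)$. Hence they are admissible.

Let $v\in M'\setminus M$ and $|y-X_v|\le s+1$. The first index $j$ with $\gamma_j\ge y$ is central. The first count in (3) is $r_{j-k_1}(X_v-\gamma_{k_1})$, so by (1) the first term is $\log(1+e^{y-X_v})+O(\eta)$. The second count exceeds the first by $\sigma(v)-j+O(1)$. Therefore
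$$U_v(y)=2\log(1+e^{y-X_v})+X_v-y+O(\eta)=-\log f(y-X_v)+O(\eta).$$

Finally, draw $B$ by the protocol under both the race and $Q_\lambda$, and apply (A1) to $(B,M,M')$. For values of this statistic that occur on $E$, the conditional $Q_\lambda$-density of the coordinates in $M'\setminus M$ is proportional to $\prod f(x_v-y_v)$ on the order-respecting points of $(a,b)$. Its normalizer is at least $Z_{a,b}(M,M')$, and on $E$ these coordinates lie in their boxes. This gives the domination in part 3. Averaging over the ranking outside the window completes the proof. ∎

## F Proof of Lemma 5

**Step 1: monotonicity.** Encode a boundary condition by putting the items of $M$ at $-\infty$ and those outside $M'$ at $+\infty$. Give coordinate $v$ the measure $f(x-y_v)\,dx$ on the part of its box in $(a,b)$, with unit atoms at $\pm\infty$. The constraints $x_u\le x_v$ are preserved by $\vee$ and $\wedge$. So (T3) gives, on any interval of length at least $2s$,
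$$Z(M,M')\,Z(G,G')\le Z(M\cap G,M'\cap G')\,Z(M\cup G,M'\cup G').\tag{4}$$
It also shows that every slab measure lies stochastically between $\nu^-$ and $\nu^+$.

Fix a slab, and consider items whose box lies inside it. Let $\Psi_v^\pm$ be the distribution functions of $x_v$ under $\nu^\pm$, and put $\Delta_v=\Psi_v^--\Psi_v^+\in[0,1]$. For $\tau\in[a+3s,b-3s]$ we have $h(\tau)=\sum_v\Delta_v(\tau)$, and only items with $|y_v-\tau|<s$ contribute.

For any boundary condition, the *score* of $v$ is, for almost every $y$,
$$S_v=\partial_{y_v}\log Z_{a,b}=\mathbb E\,\varphi(x_v-y_v)+\omega_{\rm hi}-\omega_{\rm lo}.$$
Here $\omega_{\rm hi}$ and $\omega_{\rm lo}$ are the marginal densities of $x_v$ at its upper and lower walls. Stochastic domination gives $S_v^-\le S_v\le S_v^+$. It also shows that the measure
$$\kappa_v(du)=\varphi'(u-y_v)\Delta_v(u)\,du+(\omega^-_{\rm lo}-\omega^+_{\rm lo})\,\delta_{y_v-s}+(\omega^+_{\rm hi}-\omega^-_{\rm hi})\,\delta_{y_v+s}$$
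is nonnegative. Its total mass is $D_v=S_v^+-S_v^-$.

**Step 2: a balance identity.** Let $g$ be smooth and supported in $[a+3s,b-3s]$. The vector field $(g(x_v))_v$ is tangent to every face $x_u=x_v$, whatever the ballot. The divergence theorem gives, under each of $\nu^\pm$,
$$\sum_v\mathbb E\big[g'(x_v)-g(x_v)\varphi(x_v-y_v)\big]=\sum_v\big[g(y_v+s)\,\omega_{\rm hi}-g(y_v-s)\,\omega_{\rm lo}\big].$$
Subtract the two identities, using $(\mathbb E^+-\mathbb E^-)\,k(x_v)=\int k'\Delta_v$ for smooth $k$. We obtain
$$\sum_v\int g\,d\kappa_v=\sum_v\int\big(g''(u)-g'(u)\varphi(u-y_v)\big)\Delta_v(u)\,du\le\int(|g'|+|g''|)\,h.\tag{5}$$

**Step 3: moving one label.** Fix $\tau\in[a+3s,b-3s]$, and vary $y=y_v$ in $[\tau-s,\tau+s]$. The extreme boundary conditions do not change. The marginal density of $x_v$ is proportional to a bounded function independent of $y$, times $f(x-y)\mathbf 1\{|x-y|<s\}$. Where $\nu$ is defined, $\Psi^\pm_v(\tau)$ is thus locally Lipschitz in $y$. Differentiating and integrating by parts gives, for either sign,
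$$\partial_y\Psi_v(\tau)=\big(\varphi(\tau-y)-S_v\big)\Psi_v(\tau)-\int_{-\infty}^\tau\varphi'(u-y)\Psi_v(u)\,du-\omega_{\rm lo}.$$
For any $S\in[S_v^-,S_v^+]$, subtraction yields
$$\partial_y\Delta_v(\tau)-\big(\varphi(\tau-y)-S\big)\Delta_v(\tau)=(S-S_v^-)\Psi^-_v(\tau)+(S_v^+-S)\Psi_v^+(\tau)-\kappa_v\big((-\infty,\tau)\big).\tag{6}$$
The right side lies in $[-D_v,D_v]$.

**Step 4: integration by parts in the label.** Let $z_v$ be the $\sigma(v)$-th smallest of the other labels, or $\theta n$ if $\sigma(v)=n$. For a large constant $C_2$, let $\mathcal T_v$ be the event that both of the following hold:

- The interval $|y-z_v|\le s$ lies in $[0,\theta n]$, and $|U_v(y)+\log f(y-z_v)|\le C_2\eta$ on it.
- Whenever $y_v$ is moved to within $s-4$ of $z_v$, the resulting labels and their order statistics satisfy $|y_u-\gamma_{\sigma(u)}|\le s-3$ for all $u$.

Neither $z_v$ nor $\mathcal T_v$ depends on $y_v$. The second condition keeps $\nu$ defined during the move.

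Let $\chi$ be $1$-Lipschitz, equal to $1$ on $[5-s,s-5]$ and to $0$ outside $[4-s,s-4]$. Define
$$\rho_v=\mathbf 1_{\mathcal T_v}\,\chi(y_v-z_v)f(y_v-z_v)e^{U_v(y_v)}\in[0,2],\qquad\alpha_v=-\varphi(\tau-y_v)\Delta_v(\tau).$$
Let $S_v^*$ maximize $\alpha_vS$ over $[S_v^-,S_v^+]$.

Let $F$ be the indicator that $\nu$ is defined and that a given collection of slabs to the left of ours are all bad. On $\mathcal T_v$, it is constant as $y_v$ varies with $|y_v-\tau|\le s$ and $|y_v-z_v|\le s-4$.

On $\mathcal T_v$, the function
$$y\mapsto f(y-z_v)\,\chi(y-z_v)\,\varphi(\tau-y)\,\Delta_v(\tau)$$
vanishes at the ends of that range, so its derivative integrates to zero. By (6) and $\varphi^2-\varphi'=1-3\varphi'$, this derivative is at least
$$f\chi\Big[\big(1-3\varphi'(\tau-y)\big)\Delta_v(\tau)-D_v-\alpha_v\big(\varphi(z_v-y)-S_v^*\big)\Big]-f|\chi'|.$$
Multiply by $F/\int e^{-U_v}$, integrate in $y$, use (3), and sum over $v$. The term with $\chi'$ is negligible by (M3) and regularity. With sums over the items satisfying $|y_v-\tau|<s$, we get
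$$\mathbb E\Big[F\sum_v\rho_v\Delta_v(\tau)\Big]\le\mathbb E\Big[F\sum_v\big(6\varphi'(\tau-y_v)\Delta_v(\tau)+2D_v\big)\Big]+\mathbb E[FR]+\text{negl.},\tag{7}$$
where
$$R=\sum_v\rho_v\alpha_v\big(\varphi(z_v-y_v)-S_v^*\big).$$

**Step 5: the term $R$.** Replacing $S_v^*$ by another point of $[S_v^-,S_v^+]$ can only increase $R$. We use this twice.

First we obtain a crude bound. Let $\mathcal Z(y)\le1$ be the normalizer of $\nu$. Its score $\partial_{y_v}\log\mathcal Z$ is an average of slab scores, so it lies in $[S_v^-,S_v^+]$. Suppose that $\rho_v>0$. The points $x_u=\gamma_{\sigma(u)}+\xi_u$, with $\xi\in[0,1]^n$ ordered as $\sigma$, show that $\mathcal Z\ge f(s)^n/n!$ even after $y_v$ is changed by $\pm1$. By (T2), $\log\mathcal Z$ is concave, so this score is $O(nL)$ in absolute value. Hence $R\le O(n^2L)$ always.

Next, apply Lemma 4 to the slab. On $E$, every item in the sum lies in $M'\setminus M$, and has $z_v=X_v+O(\eta)$ and $\rho_v=1+O(\eta)$. The second condition of $\mathcal T_v$ holds because moving one label shifts each order statistic by at most one gap.

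Let $S_v$ now be the scores for the boundary condition $(M,M')$ of that lemma. Choose $\bar\alpha_v=(1\pm O(\eta))\alpha_v$, with the sign determined by that of $\alpha_vS_v$, so that $-\rho_v\alpha_vS_v\le-\bar\alpha_vS_v$ on $E$. Then on $E$,
$$R\le\sum_v\bar\alpha_v\big(\varphi(X_v-y_v)-S_v\big)+O(\eta)\,h(\tau).\tag{8}$$
The coefficients $\beta_v=\bar\alpha_v/2\in[-1,1]$ are determined by $(B,y,M,M')$. Set $\beta_v=0$ for all other items.

Keep the item set $M'\setminus M$ fixed, and regard its slab integral $Z$ as a function of the labels. It is log-concave by (T2), so almost surely $Z(y+\beta)\le Z(y)\exp(\sum_v\beta_vS_v)$. Also
$$\log f(u-\beta_v)-\log f(u)\ge\beta_v\varphi(u)-\beta_v^2/4 .$$
Points at distance at least $1$ from their walls stay in the shifted boxes. Therefore, under $\nu_{a,b}^{M,M'}$,
$$\mathbb E\Big[\mathbf 1\{\max_v|x_v-y_v|\le s-1\}\,\exp\sum_v\Big(\beta_v\big(\varphi(x_v-y_v)-S_v\big)-\beta_v^2/4\Big)\Big]\le1 .$$
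By part 3 of Lemma 4 and Markov's inequality, the exponent evaluated at $X$ is at most $L^{14}+L$, except with negligible probability. Since $\bar\alpha_v^2\le2\Delta_v(\tau)$, (8) then gives $R\le h(\tau)/3+3L^{14}$. The crude bound covers the exceptional event.

Inserting this in (7), and using $\rho_v=1+O(\eta)$ on $E$, gives
$$\mathbb E[Fh(\tau)]\le O(1)\,\mathbb E\Big[F\sum_{|y_v-\tau|<s}\big(\varphi'(\tau-y_v)\Delta_v(\tau)+D_v\big)\Big]+O(L^{14})\,\mathbb EF+\text{negl.}\tag{9}$$

**Step 6: iteration.** For $0\le k\le L$, let $I_k$ be the interval of radius $1+kL^2$ about $x_0$, and put $\Xi_k=\mathbb E[F\int_{I_k}h]$. Let $I_k'$ be the $2s$-neighborhood of $I_k$. The integral over $I_k$ of the sum in (9) is at most $(1+2s)\sum_v\kappa_v(I_k')$.

Apply (5) with a function $g\ge0$ that equals $1$ on $I_k'$, is supported in $I_{k+1}$, and has $|g'|+|g''|=O(L^{-2})$. This yields
$$\Xi_k\le O(1/L)\,\Xi_{k+1}+O\big(L^{14}(1+kL^2)\big)\mathbb EF+\text{negl.}$$
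Since $\Xi_L=O(nL^3)$, we conclude that $\Xi_0\le O(L^{16})\,\mathbb EF+\text{negl.}$ By Markov's inequality,
$$\mathbb E\big[F\,\mathbf 1\{\text{the slab is bad}\}\big]\le e^{-1}\,\mathbb EF+\text{negl.}$$
Apply this along $L$ consecutive slabs, from left to right, and take a union bound over the starting slab. ∎

## G Proof of Lemma 6

There are $2n$ walls. So we can choose $\tau\in[x_0-1,x_0+1]$ with $h(\tau)\le L^{17}$ and with no wall in $[\tau,\tau+\epsilon]$, where $\epsilon=1/(8n)$.

Let $G$ and $G\cup\{v\}$ be admissible at $\tau$, with $v\notin G$. We claim that
$$e^{-2s}\le\frac{Z_{\tau,b}(G,M')}{Z_{\tau,b}(G\cup\{v\},M')}\le1.\tag{10}$$
The upper bound follows by integrating out $x_v$. For the lower bound, take a configuration without $v$ and map $[\tau,\tau+\epsilon]$ affinely onto $[\tau+\epsilon/n,\tau+\epsilon]$. This preserves the order and the boxes. It retains at least a fraction $(1-1/n)^ne^{-\epsilon}\ge1/5$ of the weight. Since $v$ is minimal outside $G$, it can now be placed anywhere in $(\tau,\tau+\epsilon/n)$, which contributes at least $f(s)\epsilon/n$. This proves (10).

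Fix $M_0'$ and $M_1'$ admissible at $b$, and let
$$\Phi(G)=\log\frac{Z_{\tau,b}(G,M_1')}{Z_{\tau,b}(G,M_0')}.$$
By (10), both functions $2s|G|\pm\Phi(G)$ are increasing on admissible ideals. For $0\le u\le1$, define
$$\mu_{M,u}(G)\propto Z_{a,\tau}(M,G)\,Z_{\tau,b}(G,M_0')^{1-u}\,Z_{\tau,b}(G,M_1')^u .$$
By (4) and (T3), this law lies stochastically between the laws of the set of items left of $\tau$ under $\nu^+$ and under $\nu^-$. Therefore
$$|\mathbb E_{\mu_{M,u}}\Phi-\mathbb E^+\Phi|\le2s\big(\mathbb E_{\mu_{M,u}}|G|-\mathbb E^+|G|\big)\le2s\,h(\tau)\le6L^{18}.$$
Finally,
$$\log\frac{Z_{a,b}(M,M_1')}{Z_{a,b}(M,M_0')}=\int_0^1\mathbb E_{\mu_{M,u}}\Phi\,du .$$
Since $\mathbb E^+\Phi$ does not depend on $M$, fixing $M_0'$ proves the lemma. ∎

## H Proof of Lemma 7

For regular $\gamma$, let $a'\le\gamma_t-s$ and $b'\ge\gamma_t+s$ be the nearest slab endpoints satisfying these inequalities. Put $a=a'-4L^4$ and $b=b'+4L^4$.

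By Lemma 5, except with negligible probability, each of $[a,a']$ and $[b',b]$ contains a slab that is not bad. This event is determined by $(B,y)$. By Lemma 6 and matrix multiplication, $Z_{a,a'}$ and $Z_{b',b}$ are then within a factor $\exp(6L^{18})$ of rank one.

Under $\nu_{a,b}^{M,M'}$, the sets $G,G'$ of items left of $a',b'$ have law proportional to
$$Z_{a,a'}(M,G)\,Z_{a',b'}(G,G')\,Z_{b',b}(G',M').$$
Changing $(M,M')$ changes this law by a factor of at most $\exp(48L^{18})$. Admissibility gives $|G|\le t\le|G'|$, so the same holds for the law of the top-$t$ set. As $\nu$ is a mixture over $(M,M')$, each of these laws is at most $\exp(48L^{18})\,\nu_t$.

Apply Lemma 4 with $k_1=t-m$ and $k_2=t+m$, and average over $(M,M')$. Given $(B,\sigma_0,\gamma,A_{t-m},A_{t+m})$, the law of $A_t$, restricted to an event with negligible complement, is at most $\exp(L^{14}+48L^{18})\,\nu_t$. Without the restriction, that law is $p(\cdot\mid B,A_{t-m},A_{t+m})$. Now use (A2). ∎

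## I Proof of Theorem 8

For a neutral protocol, a uniformly random renaming of the items reduces the first case to the second. So let $\sigma_0$ be uniform.

If $\theta n\le L^5$, use Theorem 3. Otherwise, if $\theta\ge L^{-10}$, restrict to rankings that move no item more than $w=\lceil2L/\theta\rceil$ positions from its consensus rank. By (M3), the expected conditional mass lost is negligible. There are at most $4^w$ top sets of each size, so dynamic programming takes time $\exp(O(L^{11}))$.

In the remaining range (2), run Algorithm 1. Step 1 fails with negligible probability. The measure $\nu$ and the probabilities $\nu_{t_j}(A)$ involve polytopes given by walls and order constraints. If such a polytope has an interior point, spacing its coordinates evenly between consecutive walls gives an inscribed ball of radius $e^{-L}/\mathrm{poly}(n)$. So (T1) applies. Each block has at most $3m$ items, so each call to Theorem 3 takes time $\exp(O(L^9))$. The total time is $\exp(O(L^{20}))$.

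Suppose first that the edge weights are exact. Under $\pi=p(\cdot\mid B)$, the sets $A_{t_j}$ are independent given $H=(A_{2jm})_{0\le j\le r}$. The conditional law of each depends only on its two neighbors in $H$. The path weights, divided by $\psi_np(B)$, form the measure $\hat\pi$ of Lemma 2. By Lemma 7, that lemma applies with $K=L^{19}$ and an $\epsilon$ of negligible mean. Hence the mean errors in $\hat p$ and in the law of the top sets are negligible.

Now consider the estimates $\hat T$. Given the voter's ranking outside a block $W$, the order of $W$ is Mallows by (M2). The ballot $B|_W$ then arises from a protocol on $W$, because the condition $\sigma\in\mathcal L(B)$ splits into $\sigma|_W\in\mathcal L(B|_W)$ and a condition not involving the order of $W$. By Theorem 3, both errors on a block, averaged over the data and the true top sets, are at most $e^{-L}$.

Along a fixed path of positive weight, the estimates are independent and satisfy $\mathbb E\hat T\le(1+e^{-L})T$. Telescoping gives
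$$\mathbb E\Big|\prod_j\hat T_j/T_j-1\Big|\le2\sum_j\mathbb E|\hat T_j/T_j-1| .$$
Since $\mathbb E\hat\pi\le\pi$, using the estimates changes $\hat\pi$ by at most $2(r+1)e^{-L}$ in mean $\ell_1$ norm. Ordering the blocks adds at most $(r+1)e^{-L}$ to the mean total variation error. All errors are negligible, and so their sum is at most $\delta$ when $C_0$ is large enough. ∎

## J Proof of Corollary 9

Let component $j$ have weight $w_j$ and ballot probability $p_j(B)$. Run Theorem 8 with the parameters of each component. A voter of component $j$ returns $B$ with probability $c(B)p_j(B)$, so
$$\sum_Bc(B)\,\mathbb E|\hat p_j-p_j(B)|\le\delta .$$
The normalizations of $(w_j\hat p_j)_j$ and $(w_jp_j(B))_j$ are at $\ell_1$ distance at most
$$\frac{2\sum_jw_j|\hat p_j-p_j(B)|}{\sum_jw_jp_j(B)}.$$
Under the mixture, this has mean at most $2\delta$. Choosing the component that maximizes $w_j\hat p_j$ has excess error at most this mean distance. ∎
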